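\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Vs}{V^{\star}}
\newcommand{\Bs}{B_{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ALGO}{\textup{\texttt{EB-SSP}}}
\newcommand{\VISGO}{\textup{\texttt{VISGO}}}

\title{Stochastic Shortest Path:\\ Minimax Regret from One Potential and One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret theorem of Tarbouriech, Zhou, Du, Pirotta, Valko and Lazaric for the stochastic shortest path problem: their algorithm \ALGO{} has regret $\wt O(\sqrt{(\Bs^2+\Bs)SAK}+BS^2A)$ over $K$ episodes. Here $S$ and $A$ count the states and actions, $\Bs$ is the largest optimal value, and $B\ge\max\{\Bs,1\}$ is an input. We keep the algorithm, its constants and the logarithmic factors of the bound. Earlier analyses control sums of variances along the trajectory. We instead show that a quadratic correction of the optimistic value function satisfies a one-step inequality in which no variance is left, and we read the regret bound off a product supermartingale. The only concentration results used are the empirical Bernstein inequality and Ville's inequality. One more lemma gives the parameter-free theorem of the same authors, with its term $\Bs^3S^3A$ reduced to $\Bs S^2A$.
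\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem, an agent pays a cost at every step until it arrives at a goal state. In the online version it knows neither the costs nor the transitions, plays $K$ episodes, and is compared with the best policy that reaches the goal. For $\Bs\ge1$, its worst-case regret is at least of order $\Bs\sqrt{SAK}$ \citep{rosenberg}. \citet{ebssp} matched this rate up to logarithms with the optimistic algorithm \ALGO. Their central result is their Theorem~3, from which they derive their minimax, horizon-free and parameter-free guarantees.

This paper reproves that theorem. Any proof has to deal with three difficulties.
\begin{itemize}[leftmargin=*]
\item \textbf{Difficulty 1: Long episodes.} The number of steps may enter only through logarithms. The estimation error of a step, which scales with the local variance of the optimal value function $\Vs$, must therefore be charged to the cost paid.
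\item \textbf{Difficulty 2: Reused data.} The optimistic value function depends on the samples. Its difference from $\Vs$ brings a second variance, with an extra factor $S$ that must stay out of the leading term.
\item \textbf{Difficulty 3: Realized costs.} The bound is a high-probability statement about the cost actually paid, whose fluctuations must also be controlled without reference to the number of steps.
\end{itemize}

\paragraph{Related Work.}
Table~\ref{tab} lists analyses that reach this rate and lower-order term. \citet{ebssp} introduce five cumulative quantities. They bound the two that are sums of variances by the recursion of \citet{mvp} over moments of order $2,4,8,\dots$, and then solve a system of inequalities. \citet{chen} analyze a different algorithm through an auxiliary finite horizon, and replace the moment recursion by a self-bounding argument based on $\mathrm{Var}(X^2)\le4\|X\|_\infty^2\mathrm{Var}(X)$. \citet{dann} treat rewards of both signs, bounding the sum of action gaps and the sum of variances in terms of each other. Cumulative variances remain central in recent work on SSP \citep{xu} and on neighboring models \citep{zamir,zhou}.

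The closest work in method is the finite-horizon analysis of \citet{lee}, for an algorithm whose bonus contains no variance. It separates variances from visit counts by a free parameter and absorbs them into squares of value functions. We use both ideas. We also use the monotonicity principle of \citet{mvp}, and the splitting of the transition error around $\Vs$ due to \citet{azar}.

\begin{table}[t]
\centering\small
\begin{tabular}{llcl}
\toprule
\textbf{Analysis} & \textbf{Algorithm} & \textbf{Sums variances} & \textbf{Main device}\\
\midrule
\citet{ebssp} & \ALGO & Yes & recursion over moments\\
\citet{chen} & SVI-SSP & Yes & auxiliary horizon, self-bounding\\
\citet{dann} & optimistic VI & Yes & coupled gap and variance bounds\\
\citet{xu} & OPSRL-SSP & Yes & self-bounding via Freedman\\
This paper & \ALGO & No & one-step drift inequality\\
\bottomrule
\end{tabular}
\caption{Proofs of $\wt O(\Bs\sqrt{SAK}+\Bs S^2A)$ regret for known $\Bs\ge1$.}
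\label{tab}
\end{table}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove Theorem~3 of \citet{ebssp} for the unmodified algorithm, in a form that holds at all times simultaneously (Theorem~\ref{thm:main}). One bounded potential settles Difficulties 1 and 2, and a product of ratios that are linear in this potential settles Difficulty~3. The proof has no cumulative variance, no Freedman inequality, no system of inequalities between random sums, and no contraction estimate. It is given in full in App.~\ref{app:main}.
\item The same proof covers an estimate $B$ that varies and may lie below $\Bs$. This gives their parameter-free Theorem~9 with a smaller lower-order term, and without splitting the episodes into two regimes (Theorem~\ref{thm:free}).
\end{itemize}

\paragraph{Additional Related Work.}
\textbf{\textit{Minimax regret:}} \citet{cohen} obtained the leading term concurrently with \citet{ebssp}, by a reduction to finite horizon.

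\textbf{\textit{Unknown $\Bs$:}} \citet{dann} showed, for their own algorithm, that not knowing $\Bs$ is free up to logarithms. We claim no novelty for that rate, for doubling $B$ when the iterates exceed it, or for comparing the iterates with a truncated optimal value. App.~\ref{app:free} makes this comparison for all real $B\ge1$ at once and with the original constants of \ALGO, as its parameter-free schedule requires.

\textbf{\textit{Drift and tails:}} That a drift condition yields exponential tails is classical \citep{khas,hajek}. Our supermartingale is an elementary instance of this principle.

\section{Preliminaries}

An SSP instance has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, an initial state $s_0\in\cS$ and a goal $g\notin\cS$. Put $\cS':=\cS\cup\{g\}$ and $S':=S+1$. Each play of a pair $(s,a)$ produces a fresh sample of a cost in $[0,1]$ with mean $c(s,a)$ and a next state with law $P_{s,a}$. For a distribution $q$ and a function $F$ on $\cS'$, write $qF:=\sum_xq(x)F(x)$ and $\Var(q,F):=qF^2-(qF)^2$. Squares, minima and inequalities of functions are pointwise.

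A stationary deterministic policy is \emph{proper} if it reaches $g$ almost surely from every state. The value of a policy is its expected total cost, and $\Vs$ is the least value of a proper policy. We work under the hypothesis of the original theorem, and use it only through the classical lemma below.

\begin{assumption}\label{asm}
Some policy is proper, and each improper policy has infinite value at some state.
\end{assumption}

\begin{lemma}[\citealp{bt}]\label{lem:bellman}
Under Asm.~\ref{asm}, $\Vs$ is finite and nonnegative, $\Vs(g)=0$, and $\Vs(s)=\min_a\{c(s,a)+P_{s,a}\Vs\}$ for all $s\in\cS$.
\end{lemma}

Let $\Bs:=\max_s\Vs(s)$ and $H:=\max\{\Bs,1\}$; thus $H$ is a range of values, not a horizon. We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$. Logarithms inside $O(\cdot)$ are read as being at least~$1$.

\paragraph{Learning formulation.}
Every episode starts at $s_0$ and lasts until $g$ is reached. We number the steps consecutively across episodes. At step $t$, in episode $k_t$, the agent plays $(s_t,a_t)$, pays $c_t$ and observes the next state $s'_t$. Then $s_{t+1}=s'_t$, except that $s_{t+1}=s_0$ if $s'_t=g$. Let $C_t:=\sum_{i\le t}c_i$ and let $T$ be the number of steps in the first $K$ episodes. The regret is $R_K:=C_T-K\Vs(s_0)$, with $R_K:=\infty$ if $T=\infty$.

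\section{Main Algorithm}\label{sec:alg}

We restate \ALGO{} \citep[Alg.~1, without cost perturbation]{ebssp}. Its inputs are $B\ge1$ and $\delta\in(0,1)$.

\paragraph{Statistics.}
For a pair $(s,a)$, let $n=n(s,a)$ be its number of visits so far, rounded down to a power of two ($n=0$ if it is unvisited), and let $n^+:=\max\{n,1\}$. Let $\wh P_{s,a}$ be the empirical law of its first $n$ next states. Let $\wh c(s,a)$ be its average cost over visits $n/2+1,\dots,n$ if $n\ge2$, its first cost if $n=1$, and $0$ if $n=0$. With $\mathbf 1_g$ the point mass at $g$, set
\[
\wt P_{s,a}:=\frac{n\wh P_{s,a}+\mathbf 1_g}{n+1},\qquad
\iota_{s,a}:=\ln\frac{12SAS'(n^+)^2}{\delta},\qquad
\rho_{s,a}:=\frac{\iota_{s,a}}{n^+},
\]
\[
b(V,s,a):=\max\Big\{6\sqrt{\Var(\wt P_{s,a},V)\rho_{s,a}},\ 36B\rho_{s,a}\Big\}
+\sqrt{8\,\wh c(s,a)\rho_{s,a}}+\frac{B\sqrt{8S'\iota_{s,a}}}{n^+}.
\]

\paragraph{Planning.}
The procedure \VISGO{} starts from $V^{(0)}=0$ and iterates
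\[
Q^{(i+1)}(s,a):=\max\big\{\wh c(s,a)+\wt P_{s,a}V^{(i)}-b(V^{(i)},s,a),\,0\big\},\qquad
V^{(i+1)}(s):=\min_aQ^{(i+1)}(s,a),
\]
with $V^{(i+1)}(g):=0$. Its $j$-th call returns $Q^{(i+1)}$ for the first $i$ such that $\|V^{(i+1)}-V^{(i)}\|_\infty\le2^{-j}/(SA)$.

\paragraph{Acting.}
Initially $Q=0$. The agent always plays $a_t\in\arg\min_aQ(s_t,a)$. Whenever the visit count of the pair just played reaches one of $1,2,4,\dots$, it updates the statistics and replaces $Q$ by the output of \VISGO.

\section{Main Results}

Let $L_t:=\ln(12SAS't^2/\delta)$ and $\Lambda:=\log(HSAT/\delta)$.

\begin{theorem}\label{thm:main}
Let Asm.~\ref{asm} hold and let $B\ge\max\{\Bs,1\}$. With probability at least $1-\delta$, every call of \VISGO{} terminates and \ALGO{} satisfies, for all $t\ge1$,
\begin{equation}\label{eq:anytime}
C_t-k_t\Vs(s_0)\lesssim\sqrt{H\Vs(s_0)SAk_t}\,L_t+BS^2A\,L_t^2 .
\end{equation}
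In particular, on the same event and for every $K$,
\begin{equation}\label{eq:original}
R_K=O\Big(\sqrt{(\Bs^2+\Bs)SAK}\,\Lambda+BS^2A\,\Lambda^2\Big).
\end{equation}
\end{theorem}

The bound \eqref{eq:original} is Theorem~3 of \citet{ebssp}. It follows from \eqref{eq:anytime} at $t=T$, since $H\Vs(s_0)\le\Bs^2+\Bs$ and $L_T=O(\Lambda)$. As in the original, it is vacuous if $T=\infty$.

\medskip\noindent\textbf{\textit{Proof idea.}}
Let $U\le\Vs$ be the iterate from which the current $Q$ was computed. For a small $\eps>0$ that appears only in the analysis, consider the potential
\begin{equation}\label{eq:potential}
\Phi:=U-\frac{\eps\,(\Vs)^2+(\Vs-U)^2}{H}.
\end{equation}
Averaging a square over the next state produces a variance. The two variances produced here cancel those of Difficulties 1 and 2, and at the pair played there remains
\[
(1-3\eps)\,c(s,a)+P_{s,a}\Phi\le\Phi(s)+r,\qquad r\lesssim(H/\eps+BS)\rho_{s,a}.
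\]
Adding $H/\eps$ makes both sides positive. The ratio of the realized left side to the right side then has conditional mean at most one, so the product of these ratios is a supermartingale. Its logarithm telescopes and bounds the regret by $\wt O(\eps K\Vs(s_0)+HSA/\eps+BS^2A)$. It remains to choose $\eps$.

\subsection{Regret Bounds for $B=\Bs$}

Suppose that $B=\Bs\ge1$ and that all costs are at least $c_{\min}>0$. During the first $K$ episodes, \eqref{eq:anytime} gives $c_{\min}t\le C_t\lesssim K\Bs S^2AL_t^2$, and $L_t^2\lesssim\sqrt{tSA/\delta}$. Hence $T$ is finite, and \eqref{eq:original} holds with $\Lambda=O(\log(K\Bs SA/(c_{\min}\delta)))$. This is the horizon-free Corollary~5 of \citet{ebssp}. They obtain their bounds for general costs from it by perturbing the costs, and that step is unaffected.

\subsection{Regret Bounds for Unknown $\Bs$}

Parameter-free \ALGO{} \citep[App.~H]{ebssp} starts from $B=1$ and raises $B$ by three rules.
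\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item If a \VISGO{} iterate has $\|V^{(i)}\|_\infty>B$, abort the call and double $B$.
\item At the start of episode $k$, replace $B$ by $\max\{B,\sqrt{k/(S^3A)}\}$.
\item After step $t$, double $B$ if the cost paid since the last doubling exceeds
$k_tB+3x\big(B\sqrt{SAk_t}\,\ell+BS^2A\,\ell^2\big)$. Here $\ell:=\log_2(2B(t+1)SA/\delta)$ and $x$ is a sufficiently large absolute constant.
\end{enumerate}
The statistics are maintained throughout as in Sect.~\ref{sec:alg}, and \VISGO{} is rerun whenever $B$ changes.\footnote{This follows the text of App.~H.3 of \citet{ebssp}. Their pseudocode does not display the rerun after a doubling.}

\begin{theorem}\label{thm:free}
Under Asm.~\ref{asm}, with probability at least $1-\delta$, parameter-free \ALGO{} satisfies for every $K$
\[
R_K=O\Big(\sqrt{(\Bs^2+\Bs)SAK}\,\Lambda+\sqrt{SAK}\,\Lambda^2+HS^2A\,\Lambda^2\Big).
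\]
If only rule \textup{(R1)} is used, the same holds without the middle term.
\end{theorem}

For $\Bs\ge1$, Theorem~9 of \citet{ebssp} states that $R_K=O(R_K^\star\Lambda+\Bs^3S^3A\Lambda^3)$, where $R^\star_K$ is the bound \eqref{eq:original} with $B=\Bs$. Theorem~\ref{thm:free} implies this. Its proof is in App.~\ref{app:free}.

\section{Conclusion}

The regret guarantee of \ALGO{} follows from optimism and a single drift inequality. The variances cancel within each step, so they never have to be summed or concentrated. We have not revisited the running time of the algorithm, which is not part of either theorem. The factor $S^2$ in the lower-order term remains; it comes from estimating the transition law one coordinate at a time in Lem.~\ref{lem:error}.

\begin{thebibliography}{99}\small
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
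\bibitem[Bertsekas and Tsitsiklis(1991)]{bt} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16(3), 1991.
\bibitem[Chen et~al.(2021)]{chen} L.~Chen, M.~Jafarnia-Jahromi, R.~Jain, and H.~Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. \emph{NeurIPS}, 2021. arXiv:2106.08377.
\bibitem[Cohen et~al.(2021)]{cohen} A.~Cohen, Y.~Efroni, Y.~Mansour, and A.~Rosenberg. Minimax regret for stochastic shortest path. \emph{NeurIPS}, 2021. arXiv:2103.13056.
\bibitem[Dann et~al.(2023)]{dann} C.~Dann, C.-Y. Wei, and J.~Zimmert. A unified algorithm for stochastic path problems. \emph{ALT}, 2023. arXiv:2210.09255.
\bibitem[Hajek(1982)]{hajek} B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3), 1982.
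\bibitem[Khas'minskii(1959)]{khas} R.~Z. Khas'minskii. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and Its Applications}, 4(3), 1959.
\bibitem[Lee and Oh(2025)]{lee} H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. \emph{ICLR}, 2025. arXiv:2503.00810.
\bibitem[Maurer and Pontil(2009)]{mp} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem[Rosenberg et~al.(2020)]{rosenberg} A.~Rosenberg, A.~Cohen, Y.~Mansour, and H.~Kaplan. Near-optimal regret bounds for stochastic shortest path. \emph{ICML}, 2020. arXiv:2002.09869.
\bibitem[Tarbouriech et~al.(2021)]{ebssp} J.~Tarbouriech, R.~Zhou, S.~S. Du, M.~Pirotta, M.~Valko, and A.~Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. \emph{NeurIPS}, 2021. arXiv:2104.11186.
\bibitem[Ville(1939)]{ville} J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
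\bibitem[Xu et~al.(2026)]{xu} Y.~Xu, X.~Wei, and C.~Chen. OPSRL-SSP: Optimistic posterior sampling for stochastic shortest path with minimax-optimal regret. arXiv:2611.11337, 2026.
\bibitem[Zamir et~al.(2026)]{zamir} G.~Zamir, M.~Zurek, and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
\bibitem[Zhang et~al.(2021)]{mvp} Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021. arXiv:2009.13503.
\bibitem[Zhou et~al.(2026)]{zhou} R.~Zhou, Z.~Zhang, M.~Fazel, and S.~S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two standard inequalities.
\begin{itemize}[leftmargin=*]
\item \emph{Empirical Bernstein.} Take $m$ i.i.d.\ variables $Z_i\in[0,h]$ with mean $\mu$, and let $\wh\mu:=\frac1m\sum_iZ_i$ and $\wh v:=\frac1m\sum_i(Z_i-\wh\mu)^2$. For $\iota\ge1$, with probability at least $1-4e^{-\iota}$,
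\begin{equation}\label{eq:eb}
|\mu-\wh\mu|\le2\sqrt{\wh v\iota/m}+14h\iota/(3m).
\end{equation}
This is Theorem~4 of \citet{mp}, applied to both tails and weakened by $m-1\ge m/2$. The case $m=1$ is trivial.
\item \emph{Ville's inequality} \citep{ville}. A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge1/\alpha)\le\alpha$ for all $\alpha>0$.
\end{itemize}
When a pair $(s,a)$ is fixed, we drop it from $c,\wh c,P,\wh P,\iota,\rho,b$ and abbreviate
\[
p:=\wt P_{s,a},\qquad\sigma(F):=\sqrt{\Var(p,F)},\qquad f(F):=\wh c+pF-b(F).
\]
The only part of $b(F)$ that depends on $F$ is $b_0(F):=\max\{6\sqrt\rho\,\sigma(F),36B\rho\}$. Note that $\iota\ge\ln24>3$.

\subsection{High-Probability Event}

Let $\cF$ consist of $\Vs$ and the indicators of the $S'$ states. Call the statistics \emph{accurate} if, at every pair,
\begin{align}
|c-\wh c|&\le\sqrt{8\wh c\rho}+10\rho,\label{eq:cost}\\
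|(P-p)F|&\le\sqrt{6\rho}\,\sigma(F)+5\rho\|F\|_\infty\qquad\text{for all }F\in\cF.\label{eq:trans}
\end{align}

\begin{lemma}\label{lem:event}
With probability at least $1-2\delta/9$, the statistics are accurate at all times.
\end{lemma}

\begin{proof}
Both bounds are trivial for $n\le1$. Draw the samples of each pair in advance, and fix a pair and $n\in\{2,4,8,\dots\}$. For the costs, $m=n/2$ and $\wh v\le\wh c$, so \eqref{eq:eb} gives \eqref{eq:cost}. For $F\in\cF$, take $m=n$. Since $\wh P\le\frac32p$, we have $\wh v\le\wh P(F-pF)^2\le\frac32\sigma(F)^2$. Also $|(\wh P-p)F|\le\|F\|_\infty/n\le\rho\|F\|_\infty/3$. So \eqref{eq:eb} gives \eqref{eq:trans}. As $|\cF|+1\le2S'$, the total failure probability is at most
\[
SA\cdot2S'\sum_{n=2,4,8,\dots}\frac{4\delta}{12SAS'n^2}=\frac{2\delta}9.\qedhere
\]
\end{proof}

\subsection{Analysis of a \VISGO{} Procedure}

\begin{lemma}\label{lem:mono}
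If $0\le F\le G\le B$, then $f(F)\le f(G)$.
\end{lemma}

\begin{proof}
We have $\sigma(G)^2-\sigma(F)^2\le p(G^2-F^2)\le2B\,p(G-F)$, hence $b_0(G)^2-b_0(F)^2\le72B\rho\,p(G-F)$. Dividing by $b_0(G)+b_0(F)\ge72B\rho$ gives $b_0(G)-b_0(F)\le p(G-F)$.
\end{proof}

\begin{lemma}\label{lem:opt}
If $B\ge H$ and the statistics are accurate, then \VISGO{} terminates and its iterates satisfy $0\le V^{(i)}\le\Vs$.
\end{lemma}

\begin{proof}
A maximum is at least an average, so $b_0(\Vs)\ge3\sqrt\rho\,\sigma(\Vs)+18B\rho$. With \eqref{eq:cost} and \eqref{eq:trans}, this gives $f(\Vs)\le c+P\Vs$ at every pair. By Lem.~\ref{lem:mono} and Lem.~\ref{lem:bellman}, the update $V^{(i)}\mapsto V^{(i+1)}$ is therefore a monotone map of $\{V:0\le V\le\Vs\}$ into itself. Starting from $0$, the iterates are nondecreasing and bounded. They converge, so the stopping test is eventually met.
\end{proof}

\subsection{Bounding the Bellman Error}

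Fix a step and let $(s,a)$ be the pair played. If the current $Q$ was returned as $Q^{(i+1)}$, let $U:=V^{(i)}$; before the first call let $U:=0$. Put $D:=\Vs-U$. The next two lemmas are deterministic. They assume only that \emph{the current statistics are accurate and $0\le U\le\Vs$}, so that $U$, $\Vs$ and $D$ take values in $[0,H]$.

\begin{lemma}\label{lem:error}
There is an absolute constant $\kappa$ such that, for all $\eps\in(0,1]$ and with $r:=\kappa\big(H/\eps+(B+H)S\big)\rho$,
\[
c+PU-U(s)\le\beta:=\frac13\Big(\eps c+\frac{\eps\Var(P,\Vs)+\Var(P,D)}{H}+r\Big).
\]
\end{lemma}

\begin{proof}
Each doubling of $n$ caused a call of \VISGO, so the latest stopping tolerance is at most $1/n^+\le\rho$. Since $a$ is greedy, $f(U)\le Q(s,a)=\min_{a'}Q(s,a')\le U(s)+\rho$. This also holds before the first call. Thus
\[
c+PU-U(s)\le\rho+b(U)+(c-\wh c)+(P-p)\Vs-(P-p)D.
\]
For indicators, \eqref{eq:trans} gives $|P(y)-p(y)|\le\sqrt{6\rho\,p(y)}+5\rho$ for all $y\in\cS'$. By Cauchy--Schwarz,
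\[
|(P-p)D|=\Big|\sum_y\big(P(y)-p(y)\big)\big(D(y)-pD\big)\Big|\le\sqrt{6S'\rho}\,\sigma(D)+5S'H\rho.
\]
Using \eqref{eq:cost}, \eqref{eq:trans} and $\sigma(U)\le\sigma(\Vs)+\sigma(D)$ for the other terms, we get
\[
c+PU-U(s)\lesssim\sqrt{\wh c\rho}+\sqrt\rho\,\sigma(\Vs)+\sqrt{S\rho}\,\sigma(D)+(B+H)S\rho.
\]
We now pass to the true model. Since $\sqrt{8\wh c\rho}\le\wh c/2+4\rho$, \eqref{eq:cost} gives $\wh c\le2c+28\rho$. In the same way $p(y)\le2P(y)+16\rho$, so $\sigma(F)^2\le p(F-PF)^2\le2\Var(P,F)+16S'H^2\rho$ whenever $0\le F\le H$. Hence, for an absolute constant $\kappa_0$,
\[
c+PU-U(s)\le\kappa_0\Big(\sqrt{c\rho}+\sqrt{\rho\Var(P,\Vs)}+\sqrt{S\rho\Var(P,D)}+(B+H)S\rho\Big).
\]
To finish, apply $\kappa_0\sqrt{uz}\le u/3+\kappa_0^2z$ to the three roots, with $(u,z)$ equal to $(\eps c,\rho/\eps)$, $(\eps\Var(P,\Vs)/H,H\rho/\eps)$ and $(\Var(P,D)/H,HS\rho)$.
\end{proof}

\subsection{The Drift Inequality}

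\begin{lemma}\label{lem:drift}
The potential $\Phi=U-(\eps(\Vs)^2+D^2)/H$ of \eqref{eq:potential} satisfies $\Phi(g)=0$, $-2H\le\Phi\le\Vs$, and
\[
(1-3\eps)c+P\Phi\le\Phi(s)+r.
\]
\end{lemma}

\begin{proof}
The first two claims are immediate. If $0\le F\le H$ and $F(s)-PF\le z$ with $z\ge0$, then
\[
F(s)^2-PF^2=\big(F(s)-PF\big)\big(F(s)+PF\big)-\Var(P,F)\le2Hz-\Var(P,F).
\]
Lem.~\ref{lem:bellman} gives $\Vs(s)-P\Vs\le c$, and therefore $D(s)-PD\le c+PU-U(s)\le\beta$. Taking $(F,z)=(\Vs,c)$ and $(F,z)=(D,\beta)$, we obtain
\[
c+P\Phi-\Phi(s)\le\beta+2\eps c+2\beta-\frac{\eps\Var(P,\Vs)+\Var(P,D)}{H}=3\eps c+r.\qedhere
\]
\end{proof}

\subsection{Putting Everything Together}\label{app:together}

\paragraph{The supermartingale.}
Fix $\eps\in\{2^{-4},2^{-5},\dots\}$ and put $w:=H/\eps$. Let $\Phi_i,r_i,\rho_i$ be the quantities above at step $i$. They are determined before $c_i$ and $s'_i$ are drawn. Define $M_0:=1$ and
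\[
M_t:=\prod_{i\le t}\frac{w+\Phi_i(s'_i)+(1-3\eps)c_i}{w+\Phi_i(s_i)+r_i},
\]
where the product stops before the first step whose statistics are inaccurate. Whether step $i$ is included depends only on the earlier steps. By Lem.~\ref{lem:opt} and Lem.~\ref{lem:drift}, each factor is positive and has conditional mean at most $1$. By Ville's inequality, $\sup_tM_t\le1/(\eps\delta)$ except with probability $\eps\delta$. These probabilities sum to $\delta/8$. With Lem.~\ref{lem:event}, we get an event of probability at least $1-\delta$ on which the statistics are always accurate and $M_t\le1/(\eps\delta)$ for all $t$ and all such $\eps$. We work on this event, fix $t$, and write $k:=k_t$, $L:=L_t$ and $v:=\Vs(s_0)$.

\paragraph{Taking logarithms.}
Let $\psi_i:=w\ln(1+\Phi_i/w)$, so that $\psi_i(g)=0$ and $-4H\le\psi_i\le\Vs$. Each numerator is at most $(1+2\eps)w$, and $w+\Phi_i\ge w/2$. We also have $\frac{1-3\eps}{1+2\eps}\ge1-5\eps$, and $\frac z{u+z}\le\ln(u+z)-\ln u\le\frac zu$ for $u>0$, $z\ge0$. Hence
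\[
w\ln\frac1{\eps\delta}\ge w\ln M_t\ge\sum_{i\le t}\Big((1-5\eps)c_i-2r_i+\psi_i(s'_i)-\psi_i(s_i)\Big).
\]
Let $J$ count the steps $i<t$ with $s'_i\ne g$ after which $Q$ is recomputed. The difference $\psi_{i+1}(s_{i+1})-\psi_i(s'_i)$ is at most $v$ at the $k-1$ steps $i<t$ that end an episode, at most $5H$ at these $J$ steps, and zero at all others. Moreover $\psi_1(s_1)\le v$ and $-\psi_t(s'_t)\le4H$. Therefore
\begin{equation}\label{eq:master}
(1-5\eps)C_t\le kv+5H(J+1)+2\sum_{i\le t}r_i+\frac H\eps\ln\frac1{\eps\delta}.
\end{equation}

\paragraph{Counting.}
Up to step $t$, each $n(s,a)$ takes at most $2+\log_2t\le L$ values, and the pair is played at most $n^+$ times while the value is $n$. Since also $\iota\le L$, we have $J\le SAL$ and $\sum_{i\le t}\rho_i\le SAL^2$. Subtract $(1-5\eps)kv$ from both sides of \eqref{eq:master} and use $1-5\eps\ge\frac12$ to get
\begin{equation}\label{eq:tradeoff}
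C_t-kv\lesssim\eps kv+\frac H\eps\Big(SAL^2+\ln\frac1{\eps\delta}\Big)+(B+H)S^2AL^2.
\end{equation}
Choose the largest $\eps\in\{2^{-4},2^{-5},\dots\}$ with $\eps^2kv\le HSAL^2$. Then $\eps kv\le\sqrt{HvSAk}\,L$. By maximality, and since $v\le H$ and $k\le t$,
\[
1/\eps\le16+2\sqrt{kv/(HSAL^2)}\le18\sqrt t .
\]
In particular $\ln\frac1{\eps\delta}\le L$. So \eqref{eq:tradeoff} becomes $C_t-kv\lesssim\sqrt{HvSAk}\,L+(B+H)S^2AL^2$, which is \eqref{eq:anytime} because $B\ge H$.\qed

\section{Unknown $\Bs$: Proof of Theorem~\ref{thm:free}}\label{app:free}

\subsection{Optimism for Every $B$}

Apart from the last line, App.~\ref{app:main} used $B\ge H$ only in Lem.~\ref{lem:opt}. To remove it, let $\cF$ now consist of the $S'$ indicators and the $S$ truncations $\min\{\Vs,\Vs(y)\}$, $y\in\cS$, one of which is $\Vs$. We still have $|\cF|+1\le2S'$, so Lem.~\ref{lem:event} holds with the same proof.

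\begin{lemma}\label{lem:optfree}
Let $B\ge1$ and let the statistics be accurate. Under rule \textup{(R1)}, a call of \VISGO{} returns or aborts after finitely many iterations, and its iterates satisfy $0\le V^{(i)}\le\Vs$. In particular, it aborts only if $B<\Bs$.
\end{lemma}

\begin{proof}
Let $G:=\min\{\Vs,B\}$ and $h:=\min\{\Bs,B\}$. Let $h_1\le h\le h_2$ be the values of $\Vs$ on $\cS'$ nearest to $h$ from below and above, and write $h=\theta h_1+(1-\theta)h_2$ with $\theta\in[0,1]$. Then $G=G_1+G_2$, where
\[
G_1:=\theta\min\{\Vs,h_1\},\qquad G_2:=(1-\theta)\min\{\Vs,h_2\}.
\]
Each is a nonnegative multiple of a member of $\cF$, so it satisfies \eqref{eq:trans}. Both are nondecreasing functions of $\Vs$, so their covariance under $p$ is nonnegative and $\sigma(G_1)+\sigma(G_2)\le\sqrt2\,\sigma(G)$. Their sup norms add up to $h\le B$. Thus
\[
|(P-p)G|\le\sqrt{12\rho}\,\sigma(G)+5B\rho.
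\]
Averaging the two terms of $b_0$ with weights $\frac7{12}$ and $\frac5{12}$ gives $b_0(G)\ge\frac72\sqrt\rho\,\sigma(G)+15B\rho$. Since $\frac72>\sqrt{12}$, these bounds and \eqref{eq:cost} yield $f(G)\le c+PG\le c+P\Vs$.

The update is applied only to iterates with $V^{(i)}\le B$. If also $V^{(i)}\le\Vs$, then $V^{(i)}\le G$, and Lem.~\ref{lem:mono} and Lem.~\ref{lem:bellman} give $V^{(i+1)}\le\Vs$. This proves the bound by induction. By Lem.~\ref{lem:mono} the iterates are nondecreasing, so a call that never aborts meets its stopping test.
\end{proof}

\subsection{Regret Guarantee}

Let $B_t$ be the value of $B$ at step $t$. It is nondecreasing and determined by the earlier steps. Let $d_t$ count the doublings made by (R3) before step $t$. Repeat App.~\ref{app:together} with Lem.~\ref{lem:optfree} in place of Lem.~\ref{lem:opt}, and with $B_i\le B_t$ in place of $B$ in $r_i$. Rule (R1) only restarts a call in progress, finitely often, and (R2) acts between episodes. Hence $J\le SAL_t+d_t$. With probability at least $1-\delta$, we obtain for all $t$
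\begin{equation}\label{eq:varying}
C_t-k_tv\lesssim\sqrt{HvSAk_t}\,L_t+(B_t+H)S^2AL_t^2+Hd_t,
\end{equation}
with a constant that does not depend on $x$.

If only (R1) is used, then $d_t=0$, and $B_t\le2H$ by Lem.~\ref{lem:optfree}. This proves the second claim of the theorem.

Now use all three rules. Suppose that (R3) fires after some step $t$ with $B_t\ge H$, and take the first such $t$. Its earlier firings doubled values in $[1,H)$, so $d_t\le\log_2(2H)\le\ell$. Also $v\le H\le B_t$ and $L_t\lesssim\ell$. Then \eqref{eq:varying} gives
\[
C_t-k_tB_t\lesssim B_t\sqrt{SAk_t}\,\ell+B_tS^2A\,\ell^2 .
\]
For a large enough absolute constant $x$, even the total cost $C_t$ is thus below the threshold of (R3), a contradiction.

Consequently neither (R1) nor (R3) ever doubles a value $B\ge H$. So $d_t\le\log_2(2H)$ and $B_t\le\max\{2H,\sqrt{k_t/(S^3A)}\}$ for all $t$, and hence $B_tS^2A\le2HS^2A+\sqrt{SAk_t}$. Substituting these bounds into \eqref{eq:varying} at $t=T$ proves the first claim.\qed

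\end{document}
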